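\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\overline}

\begin{document}

\title{\bf Concentration Inequalities of Optimal Order for Adapted Random Vectors in a Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's multivariate Hoeffding inequality remains true for adapted random vectors in a simplex whose conditional means have a prescribed average. We determine the factor by which it can be improved in this class, for every sample size $n$, up to constants depending only on the dimension $k$ and on the distance of the mean and the threshold from the boundary. For a fixed mean and a different fixed threshold, the factor is $n^{-\gamma}$ with $\gamma$ explicit. When $k\ge2$, the exponent takes every value in $[1/2,k/2)$, so the worst case exceeds the multinomial tail by a power of $n$.
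\end{abstract}

\section{Introduction}

A basic question about any concentration inequality is how much it loses in the worst case. Let $\Delta$ be the set of vectors $x=(x_0,\dots,x_k)$ with nonnegative coordinates summing to $1$, and let $e_0,\dots,e_k$ be its vertices. For $x,y\in\Delta$, the relation $x\ge y$ means that $x_\ell\ge y_\ell$ for $\ell=1,\dots,k$. Given $\mu,z\in\Delta$ with positive coordinates, put
\[
H_n=\prod_{\ell=0}^k\Big(\frac{\mu_\ell}{z_\ell}\Big)^{nz_\ell},\qquad r_\ell=\frac{z_\ell}{\mu_\ell},\qquad t_\ell=\ln r_\ell .
\]
Let $X_1,\dots,X_n$ be random vectors in $\Delta$ with average $\ov X_n$. Extending Hoeffding's inequality \cite{Hoeffding}, Chen \cite{Chen} proved that if they are independent and $\E\ov X_n=\mu$, then
\begin{equation}\label{chen}
\Pr\{\ov X_n\ge z\}\le H_n\quad\text{for }z\ge\mu,\qquad
\Pr\{\ov X_n\le z\}\le H_n\quad\text{for }z\le\mu .
\end{equation}

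One can try to improve this result by weakening its hypothesis or by lowering its bound. The first is easy. Suppose only that the $X_i$ are adapted to a filtration $(\mathcal F_i)$, and define
\[
p_i=\E[X_i\mid\mathcal F_{i-1}],\qquad \ov p_n=\frac1n\sum_{i=1}^np_i .
\]
The convexity argument of \cite{Chen} gives $\E[e^{\ip t{X_i}}\mid\mathcal F_{i-1}]\le\ip r{p_i}\le e^{\ip r{p_i}-1}$. By Markov's inequality, (\ref{chen}) therefore holds whenever $\ov p_n=\mu$ almost surely.

We determine how far the bound can be lowered in this generality, up to constants, when $k$ is fixed and $\mu,z$ stay away from the boundary of $\Delta$. For fixed $\mu$ and $z$, the multinomial distribution suggests a missing factor $n^{-k/2}$. This is wrong whenever $k\ge2$, and the true exponent is usually not a multiple of $1/2$. Our upper bound applies in particular to independent vectors. Our examples are dependent, and optimality is claimed for the adapted class only.

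Section 2 states the upper bound and the matching lower bound. Section 3 applies them to fixed thresholds and compares them with the multinomial distribution. Sections 4 and 5 contain the proofs.

\section{Main Results}

Let $z\ne\mu$. Put $\rho_\ell=\mu_\ell/z_\ell$, arrange these ratios as $\rho_{(0)}\le\dots\le\rho_{(k)}$, and let $\sigma=\rho_{(k)}-\rho_{(0)}$. Since $\sum_\ell z_\ell\rho_\ell=1$, we have $\rho_{(0)}<1<\rho_{(k)}$. Define
\[
\beta(x)=\frac{1-x}{\rho_{(k)}-x}\quad(x\le1),\qquad
\beta(x)=\frac{x-1}{x-\rho_{(0)}}\quad(x\ge1),
\]
and $\beta_\ell=\beta(\rho_{(\ell)})$. Then $0\le\beta_\ell<1$ and $\beta_0+\beta_k=1$. Let $g_0=g_k=\sigma$. For $0<\ell<k$, let $g_\ell$ be the gap to the next ratio in the direction away from $1$:
\[
g_\ell=\begin{cases}\rho_{(\ell+1)}-\rho_{(\ell)}&\text{if }\rho_{(\ell)}\ge1,\\
\rho_{(\ell)}-\rho_{(\ell-1)}&\text{if }\rho_{(\ell)}<1.\end{cases}
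\]
The missing factor is
\[
F_n=\prod_{\ell=0}^k\big(1+ng_\ell^2\big)^{-\beta_\ell/2}.
\]

\begin{theorem}\label{upper}
For every $k\ge1$ and $\delta>0$ there is a constant $C$ with the following property. Let $\mu\ne z$ be points of $\Delta$ with all coordinates at least $\delta$, and let $n\ge1$. Then every adapted sequence in $\Delta$ satisfies
\begin{align*}
\Pr\{\ov X_n\ge z,\ \ov p_n\le\mu\}&\le CF_nH_n\qquad\text{if }z\ge\mu,\\
\Pr\{\ov X_n\le z,\ \ov p_n\ge\mu\}&\le CF_nH_n\qquad\text{if }z\le\mu,\\
\Pr\{\ov X_n=z,\ \ov p_n=\mu\}&\le CF_nH_n\qquad\text{in all cases.}
\end{align*}
\end{theorem}

\begin{theorem}\label{lower}
For every $k\ge1$ and $\delta>0$ there is a constant $c>0$ with the following property. For all $\mu,z,n$ as in Theorem \ref{upper}, there is an adapted sequence in $\Delta$ such that $\ov p_n=\mu$ almost surely and
\[
\Pr\{\ov X_n=z\}\ge cF_nH_n .
\]
\end{theorem}

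Thus all three inequalities of Theorem \ref{upper} have the optimal order. The vector $nz$ need not be integral, and $\mu,z$ may depend on $n$. In particular, the theorems cover moderate deviations and ratios that approach one another at any speed.

For $k=1$ we have $F_n=(1+n\sigma^2)^{-1/2}$, a factor of the kind found by Talagrand \cite{Talagrand} for independent variables. Bentkus \cite{Bentkus} showed, for $k=1$ and nonrandom conditional means, that the tail at integer points is at most $e$ times the binomial tail. Scalar bounds with random conditional means go back to Freedman \cite{Freedman}, and Storopoli \cite{Storopoli} recently found the exact scalar suprema over unrestricted horizons. The new feature here, an exponent that depends on $\mu$ and $z$, needs $k\ge2$.

Anomalous exponents are known in a different problem, that of steering a martingale to the origin by controlling its covariance; see Gurel-Gurevich, Peres and Zeitouni \cite{GPZ} and Armstrong and Zeitouni \cite{AZ}. There the exponent is in general given by a nonlinear eigenvalue problem. As in \cite{AZ}, our upper bound uses a supersolution with summable errors. The idea of recomputing an exponential tilt from the current state is familiar from importance sampling \cite{DW}.

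\section{Applications}

In this section, $\mu\ne z$ are fixed, have positive coordinates, and satisfy $z\ge\mu$. Constants may depend on them. Let $P_n$ be the supremum of $\Pr\{\ov X_n\ge z\}$ over adapted sequences with $\ov p_n=\mu$ almost surely.

\subsection{Fixed Thresholds}

\begin{theorem}\label{fixed}
We have $cn^{-\gamma}H_n\le P_n\le Cn^{-\gamma}H_n$, where
\[
\gamma=\frac12\sum_{x\in\{\rho_0,\dots,\rho_k\}}\beta(x)
\]
and each distinct ratio is counted once. For $k\ge2$, the set of possible values of $\gamma$ is $[1/2,k/2)$.
\end{theorem}

\begin{proof}
Each distinct ratio has exactly one index with $g_\ell>0$, so the bounds follow from Theorems \ref{upper} and \ref{lower}. The two extreme ratios together contribute $1/2$ to $\gamma$, and every other ratio contributes less than $1/2$.

Any numbers $\rho_0>1$ and $\rho_1,\dots,\rho_k\in(0,1)$ are the ratios of some pair $z\ge\mu$. If $\rho_1=\dots=\rho_k$, then $\gamma=1/2$. If $\rho_1<\dots<\rho_k$, then
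\[
\gamma=\frac12+\frac12\sum_{\ell=2}^k\frac{1-\rho_\ell}{\rho_0-\rho_\ell},
\]
which runs through $(1/2,k/2)$ as $\rho_0$ runs through $(1,\infty)$.
\end{proof}

For example, $\mu=(\frac7{12},\frac16,\frac14)$ and $z=(\frac13,\frac13,\frac13)$ give $\gamma=5/8$.

\subsection{Multinomial Distribution}

For $k\ge2$ and random conditional means, a comparison in the style of Bentkus fails at every pair $\mu,z$ considered here. It fails even if the multinomial threshold is lowered by a constant.

\begin{theorem}
Let $k\ge2$, fix $s\ge0$, and let $N$ be multinomial with parameters $n$ and $\mu$. There is $c>0$ such that, for all $n$,
\[
P_n\ge c\,n^{k/2-\gamma}\,\Pr\{N_\ell\ge nz_\ell-s,\ \ell=1,\dots,k\}.
\]
\end{theorem}

\begin{proof}
By Stirling's formula, multinomial point probabilities with parameters $n$ and $z$ are at most $Cn^{-k/2}$. Hence
\[
\Pr\{N=\nu\}\le Cn^{-k/2}H_n\exp\Big(-\sum_{\ell=1}^k(t_\ell-t_0)(\nu_\ell-nz_\ell)\Big).
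\]
Since $t_\ell>t_0$ for $\ell\ge1$, we may sum the geometric series and apply Theorem \ref{fixed}.
\end{proof}

\section{Proof of Theorem \ref{upper}}

From now on, $c$ and $C$ denote positive constants depending only on $k$ and $\delta$. We have $\delta\le\rho_\ell\le1/\delta$, and $\sum_\ell z_\ell\rho_\ell=1$ gives
\begin{equation}\label{sep}
1-\rho_{(0)}\ge\delta\sigma,\qquad\rho_{(k)}-1\ge\delta\sigma .
\end{equation}
Consequently $\beta$ is Lipschitz with constant $1/(\delta\sigma)$.

Put $\xi=n(\ov X_n-z)$ and $\zeta=n(\mu-\ov p_n)$. Both vectors have coordinate sum zero. If $z\ge\mu$, then (\ref{sep}) shows that $t_\ell-t_0$ and $r_\ell-r_0$ are at least $\delta^2\sigma$ for $\ell\ge1$. If $z\le\mu$, they are at most $-\delta^2\sigma$. So each event in Theorem \ref{upper} is contained in
\[
\mathcal E=\Big\{\ip t\xi+\ip r\zeta\ge\tfrac12\delta^2\sigma\,(\|\xi\|_1+\|\zeta\|_1)\Big\}.
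\]
We bound $\Pr(\mathcal E)$. This event singles out no coordinate, so we relabel to have $\rho_0\le\dots\le\rho_k$.

For a vector $x$ and a nonempty set $B$ of indices, write $x(B)=\sum_{\ell\in B}x_\ell$. Let $\beta_B$ be the minimum of $\beta$ on the convex hull of $\{\rho_\ell:\ell\in B\}$. The proof rests on four lemmas.

\begin{lemma}\label{constraint}
Let $q$ have nonnegative coordinates, with $\ip\rho q=1$ and $w=\sum_\ell q_\ell$. Then $1-q(B)\ge\beta_B-C|w-1|/\sigma$.
\end{lemma}

\begin{proof}
We may assume $q(B)>0$. Let $x$ be the $q$-weighted mean of $\rho_\ell$ over $B$. If $x\ge1$, then $1\ge xq(B)+\rho_0(w-q(B))$, so
\[
q(B)\le\frac{1-\rho_0w}{x-\rho_0}=1-\beta(x)+\frac{\rho_0(1-w)}{x-\rho_0}.
\]
Now apply (\ref{sep}). If $x<1$, use $1\le xq(B)+\rho_k(w-q(B))$ in the same way.
\end{proof}

For a nonempty proper subinterval $B$ of $\{0,\dots,k\}$, let $d_B$ be the largest gap between consecutive ratios inside $B$, with $d_B=0$ for singletons. Let $G_B=\min\{|\rho_j-\rho_\ell|:j\in B,\ \ell\notin B\}$. Let $\cB$ be the family of those $B$ with $d_B<G_B$. Sums over $B$ will run over $\cB$.

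If $B,B'\in\cB$ intersect and $B'\not\subset B$, then $G_B\le d_{B'}<G_{B'}$. In particular, intersecting members of $\cB$ are nested.

\begin{lemma}\label{clusters}
$\displaystyle\sum_B\beta_B\ln\frac{1+nG_B^2}{1+nd_B^2}\ge\sum_{\ell=0}^k\beta_\ell\ln(1+ng_\ell^2)-C$.
\end{lemma}

\begin{proof}
We claim that, for $0<x<\sigma$,
\[
\sum_{\ell:\,g_\ell>x}\beta_\ell\le\sum_{B:\,d_B\le x<G_B}\beta_B+\frac{Cx}\sigma .
\]
This is trivial if $x\ge\sigma/k$. Otherwise, cut the list of ratios at all gaps exceeding $x$. There is at least one cut, and the resulting blocks are the sets $B$ in the sum. An index with $g_\ell>x$ is the top of its block if $\rho_\ell\ge1$, and the bottom if $\rho_\ell<1$. Thus a block contains at most two such indices, and if it contains two, then $\beta_B=0$. Since $\beta_\ell\le\beta_B+Cx/\sigma$ for $\ell\in B$, the claim follows. Integrate it over $(0,\sigma)$ against $d\ln(1+nx^2)\le2\,dx/x$.
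\end{proof}

For $M\ge2$ and $d\ge0$, define
\[
h(u)=\frac{u^2}{2(1+M|u|)},\qquad\omega(\tau)=\tau+d\tau^{3/2},\qquad
\psi(\tau,y)=\omega(\tau)\,h\Big(\frac y{\omega(\tau)}\Big).
\]

\begin{lemma}\label{psi}
Let $\tau\ge4/\delta$, $y\in\R$, $0\le x\le1$ and $0\le q\le1/\delta$. Put
\[
\omega=\omega(\tau),\quad u=\frac y\omega,\quad s=h'(u),\quad v=\frac{|u|}{1+M|u|},\quad
\varepsilon=\frac M\tau\Big(v+\frac1\tau\Big).
\]
Then $|s|\le v<1/M$, $|s|\le1/(2M)$, and
\begin{equation}\label{slack}
e^s-1-s\le v^2/2-Mv^3/8 .
\end{equation}
Moreover, with $C_1$ depending only on $\delta$,
\[
\psi(\tau-q,y+q-x)-\psi(\tau,y)\ge s(q-x)+\frac{qv^2}2(1+d\sqrt\tau)+\frac{(x-q)^2}{2\omega}-C_1(x+q)\varepsilon .
\]
\end{lemma}

\begin{proof}
Differentiation gives $|s|=v(1-Mv/2)$, $us-h(u)=v^2/2$ and $h''(u)=(1+M|u|)^{-3}$. The bounds on $s$ follow, and
\[
e^s-1-s\le\tfrac12s^2e^{|s|}\le\tfrac12v^2e^{-Mv/2}\le\tfrac12v^2(1-Mv/4).
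\]

Let $\tilde\omega=\omega(\tau-q)$, $D=\omega-\tilde\omega$ and $\tilde u=(y+q-x)/\tilde\omega$. Since $q\le\tau/4$, we have $\tilde\omega\ge\omega/2$ and $q(1+d\sqrt\tau)\le D\le2q\omega/\tau$. Also $\tilde\omega(\tilde u-u)=q-x+Du$. Therefore the increment of $\psi$ equals
\[
s(q-x)+Dv^2/2+R,\qquad R=\tilde\omega\,[h(\tilde u)-h(u)-s(\tilde u-u)]\ge0 .
\]
It remains to show that $R\ge(x-q)^2/(2\omega)-C_1(x+q)\varepsilon$. If $M|u|\ge1$, then $\varepsilon\ge1/(2\tau)$, and the right side is nonpositive for large $C_1$. Otherwise $|u|\le2v$ and $|\tilde u-u|\le C/\tau$. Then $h''\ge1-\alpha$ between $u$ and $\tilde u$, where $\alpha=\min\{1,C\tau\varepsilon\}$. Hence
\[
R\ge(1-\alpha)\frac{(q-x+Du)^2}{2\omega}\ge(1-\alpha)\frac{(x-q)^2}{2\omega}-\frac{|x-q|D|u|}\omega,
\]
which gives the required bound.
\end{proof}

Set $A=2(k+1)^2/\delta^3$ and $M_B=A/G_B$. Then $M_B\ge\max\{2,1/\sigma\}$. Let $\omega_B,\psi_B$ be the functions above with $M=M_B$ and $d=d_B$. For a constant $K\ge1$, define
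\begin{gather*}
\Psi(\nu,y)=\sum_B\psi_B\big(\nu(B)+KM_B^2,\,y(B)\big),\\
f_B(x)=\min\{M_B^{-1}x^{-1/2},\,M_Bx^{-3/2}\}.
\end{gather*}
Each $f_B$ is decreasing, and $\int_0^\infty f_B=4$.

\begin{lemma}\label{step}
There are $K$ and $C_0$, depending only on $k$ and $\delta$, with the following property. Let $\nu\in(0,\infty)^{k+1}$ and $y\in\R^{k+1}$, and let $X$ be a random vector in $\Delta$. Put $q_\ell=r_\ell\E X_\ell$, $w=\sum_\ell q_\ell$ and $\tau_B=\nu(B)+KM_B^2$. Then
\begin{multline*}
\ln\E\exp\big(\ip tX+1-w-\Psi(\nu-q,y+q-X)+\Psi(\nu,y)\big)\\
\le-\sum_Bq(B)\Big[\frac{\beta_B}{2\omega_B(\tau_B)}-C_0f_B(\nu(B))\Big].
\end{multline*}
\end{lemma}

\begin{proof}
Apply Lemma \ref{psi} to each $B$, marking its quantities with the subscript $B$. Use the identity $-(x-q)^2=x(1-x)-x(1-2q)-q^2$. The exponent on the left is then at most
\[
\ip\theta X+\sum_B\frac{X(B)(1-X(B))}{2\omega_B}+\Xi,
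\]
where
\begin{gather*}
\theta_\ell=t_\ell+\sum_{B\ni\ell}(s_B+\eta_B),\qquad
\eta_B=-\frac{1-2q(B)}{2\omega_B}+C_1\varepsilon_B,\\
\Xi=1-w-\sum_Bq(B)\Big[s_B+\frac{v_B^2}2(1+d_B\sqrt{\tau_B})+\frac{q(B)}{2\omega_B}-C_1\varepsilon_B\Big].
\end{gather*}

We have $|\eta_B|\le C/\tau_B$, so $|s_B+\eta_B|\le G_B/A$ for large $K$. If $B$ contains exactly one of $j,\ell$, then $G_B\le|\rho_j-\rho_\ell|$. Since $|t_j-t_\ell|\ge\delta|\rho_j-\rho_\ell|$, it follows that $|\theta_j-\theta_\ell|\ge\delta|\rho_j-\rho_\ell|/2$. Also $|\theta_\ell|\le C$.

For $x\in\Delta$, the second derivative of $\lambda\mapsto\ln\sum_\ell x_\ell e^{\lambda\theta_\ell}$ on $[0,1]$ is the variance of $\theta$ under weights that are at least $cx_\ell$. Thus, for every $B\in\cB$,
\[
\ln\sum_\ell x_\ell e^{\theta_\ell}-\ip\theta x\ge c\sum_{j<\ell}x_jx_\ell(\theta_j-\theta_\ell)^2\ge\frac{c\delta^2}4G_B^2\,x(B)(1-x(B)).
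\]
Because $1/\omega_B\le G_B^2/K$, we can fix $K$ so large that the left side dominates $\sum_Bx(B)(1-x(B))/(2\omega_B)$. The quantity to be estimated is therefore at most $\ln W+\Xi$, where
\[
W=\sum_\ell q_\ell\prod_{B\ni\ell}e^{s_B+\eta_B}\le C .
\]

Use $\ln W\le W-1-c(W-1)^2$, expand the product, and apply (\ref{slack}). This gives
\begin{equation}\label{expand}
\ln W+\Xi\le-\sum_B\frac{q(B)(1-q(B))}{2\omega_B}-cS+C(E_1+E_2),
\end{equation}
where
\begin{align*}
S&=(W-1)^2+\sum_Bq(B)\big(M_Bv_B^3+d_B\sqrt{\tau_B}\,v_B^2\big),\\
E_1&=\sum_{B\subsetneq B'}q(B)v_Bv_{B'},\\
E_2&=\sum_{B,B'}\min\{q(B),q(B')\}\min\{M_B,M_{B'}\}\frac{v_B+1/\tau_B}{\tau_{B'}} .
\end{align*}
Here $E_1$ accounts for the products of two different factors $e^{s_B}-1$. The sum $E_2$ accounts for the nonlinear terms involving some $\eta_B$, and for the terms $q(B)\varepsilon_B$.

Next, $|w-1|\le|W-1|+C\sum_Bq(B)(v_B+1/\tau_B)$. So Lemma \ref{constraint} lets us replace $1-q(B)$ by $\beta_B$ in (\ref{expand}), at the price of adding $C(E_2+E_3)$, where
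\[
E_3=|W-1|\sum_Bq(B)M_B/\tau_B .
\]
It now suffices to show that, for every $\epsilon>0$,
\begin{equation}\label{absorb}
E_1+E_2+E_3\le C\epsilon S+C_\epsilon\sum_Bq(B)f_B(\nu(B)).
\end{equation}

Since $\tau_B\ge\max\{\nu(B),M_B^2\}$, we have $M_B^2\tau_B^{-2}\le M_B\tau_B^{-3/2}\le f_B(\nu(B))$. The bound for $E_3$ then follows from $ab\le\epsilon a^2+b^2/\epsilon$. The bound for $E_2$ follows from
\[
v_B/\tau_{B'}\le\epsilon v_B^3+C_\epsilon\tau_{B'}^{-3/2},\qquad
1/(\tau_B\tau_{B'})\le\tau_B^{-3/2}+\tau_{B'}^{-3/2}.
\]
Finally, let $B\subsetneq B'$. Then $q(B)\le q(B')$, $d_{B'}\ge1/M_B$ and $\tau_{B'}\ge\nu(B)$, so
\[
v_Bv_{B'}\le\epsilon\,d_{B'}\sqrt{\tau_{B'}}\,v_{B'}^2+\epsilon^{-1}M_Bv_B^2\,\nu(B)^{-1/2}.
\]
The last term is at most $\epsilon^{-1}M_B^{-1}\nu(B)^{-1/2}$. By Young's inequality, it is also at most $\epsilon M_Bv_B^3+C_\epsilon M_B\nu(B)^{-3/2}$. Hence it is at most $\epsilon M_Bv_B^3+C_\epsilon f_B(\nu(B))$. This proves (\ref{absorb}).
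\end{proof}

We can now prove the theorem. For an integer $m\ge1$, let
\[
\mathcal E_m=\mathcal E\cap\{m-1\le\sigma\|\zeta\|_1<m\},\qquad L=\frac m{\delta\sigma}.
\]
With the first subscript denoting the coordinate and the second the time, define
\[
q_{\ell,i}=r_\ell p_{\ell,i},\qquad\nu_{\ell,i}=nz_\ell+L-\sum_{j\le i}q_{\ell,j},\qquad y_i=\sum_{j\le i}(q_j-X_j),
\]
and $\tau_{B,i}=\nu_i(B)+KM_B^2$. Put
\begin{multline*}
Z_i=\sum_{j\le i}\big(\ip t{X_j}+1-\ip r{p_j}\big)-\Psi(\nu_i,y_i)\\
+\sum_B\sum_{j\le i}q_j(B)\Big[\frac{\beta_B}{2\omega_B(\tau_{B,j-1})}-C_0f_B(\nu_{j-1}(B))\Big].
\end{multline*}
Stop this process when a coordinate of $\nu_i$ first becomes nonpositive. By Lemma \ref{step}, the stopped process $e^{Z_i}$ is a supermartingale starting at $1$.

On $\mathcal E_m$ we have $\nu_{\ell,n}=L+r_\ell\zeta_\ell\in(0,2L)$, so no stopping occurs. The first sum in $Z_n$ equals $-\ln H_n+\ip t\xi+\ip r\zeta$. Since $y_{\ell,n}=-\xi_\ell-r_\ell\zeta_\ell$ and $\psi_B(\tau,y)\le|y|/(2M_B)$, the choice of $A$ gives
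\[
\Psi(\nu_n,y_n)\le\tfrac14\delta^2\sigma(\|\xi\|_1+\|\zeta\|_1).
\]
By monotonicity of $f_B$, we have $\sum_jq_j(B)f_B(\nu_{j-1}(B))\le4$.

The function $1/\omega_B$ is decreasing and has antiderivative $-2\ln(\tau^{-1/2}+d_B)$. On $\mathcal E_m$ we have $\tau_{B,0}\ge\delta n$ and $\tau_{B,n}+1/\delta\le Cm/G_B^2$. As $q_j(B)\le1/\delta$, it follows that
\[
\sum_j\frac{q_j(B)}{\omega_B(\tau_{B,j-1})}\ge\int_{\tau_{B,n}+1/\delta}^{\tau_{B,0}+1/\delta}\frac{d\tau}{\omega_B(\tau)}\ge\ln\frac{1+nG_B^2}{1+nd_B^2}-\ln(Cm).
\]
(When $nG_B^2<1$, the last step uses only that the integral is nonnegative.) Together with Lemma \ref{clusters}, these estimates give
\[
Z_n\ge-\ln(F_nH_n)+\tfrac14\delta^2m-C\ln m-C\qquad\text{on }\mathcal E_m .
\]
By Markov's inequality, $\Pr(\mathcal E_m)\le Cm^Ce^{-\delta^2m/4}F_nH_n$. Summing over $m$ proves Theorem \ref{upper}. \qed

\section{Proof of Theorem \ref{lower}}

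Again we may assume $\rho_0\le\dots\le\rho_k$. The construction removes one coordinate at a time. We spend that coordinate as fast as Lemma \ref{constraint} allows, adjusting the conditional mean after every trial. Once its remaining ratio is close enough to a neighboring ratio, we absorb it into the other coordinates.

A \emph{state} of length $N\ge1$ is a pair $(m,a)$ of vectors with positive coordinates, each with coordinate sum equal to the integer $N$. Its ratios are $x_j=a_j/m_j$. Let $V(m,a)$ be the supremum of $\Pr\{\sum_{i\le N}X_i=m\}$ over adapted sequences in the simplex with $\sum_{i\le N}p_i=a$ almost surely. The constant sequence $a/N$ shows that this class is nonempty. Put
\[
H(m,a)=\prod_jx_j^{m_j}\le1,\qquad U(m,a)=\frac{V(m,a)}{H(m,a)} .
\]
We must show that $U(nz,n\mu)\ge cF_n$.

\begin{lemma}\label{finish}
Let $0<\kappa<1$ and $b>0$. If $a_j\ge\kappa N$ and $|m_j-a_j|\le b\sqrt N$ for all $j$, then $U(m,a)$ is at least a positive constant depending only on $\kappa$ and $b$.
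\end{lemma}

\begin{proof}
Let $L=\lceil b\sqrt N/\kappa\rceil$, and let $\epsilon_i$ be independent symmetric signs. Take $X_i=a/N+\epsilon_i(m-a)/L$ until the sum of the signs reaches $L$, and $X_i=a/N$ afterwards. These vectors lie in the simplex, and their sum is $m$ if $L$ is reached. By the central limit theorem, this has probability bounded below for $N\ge N_0(\kappa,b)$.

For $N<N_0$, take independent vectors equal to $m/N$ with probability $\kappa$, and to $(a-\kappa m)/(N-\kappa N)$ otherwise. This gives $V\ge\kappa^{N_0}$. In both cases, use $U\ge V$.
\end{proof}

\begin{lemma}\label{split}
Suppose that $x_i\le x_\ell\le x_j$ for three distinct indices. There is a state $(\tilde m,\tilde a)$ of the same length, without coordinate $\ell$, in which the other ratios are unchanged and the other coordinates of $m$ are not decreased, such that
\[
U(m,a)\ge\exp\Big(-\frac{m_\ell(x_j-x_\ell)(x_\ell-x_i)}{2x_i^2}\Big)U(\tilde m,\tilde a).
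\]
\end{lemma}

\begin{proof}
Write $x_\ell=\pi_ix_i+\pi_jx_j$, where $\pi$ is a probability vector supported on $\{i,j\}$. For $s\ne\ell$, let $\tilde m_s=m_s+\pi_sm_\ell$ and $\tilde a_s=x_s\tilde m_s$. The linear map $e_s\mapsto(m_se_s+\pi_sm_\ell e_\ell)/\tilde m_s$ sends the smaller simplex into the larger one, $\tilde m$ to $m$, and $\tilde a$ to $a$. Hence $V(m,a)\ge V(\tilde m,\tilde a)$. By Taylor's formula,
\[
\ln\frac{H(m,a)}{H(\tilde m,\tilde a)}=m_\ell(\ln x_\ell-\pi_i\ln x_i-\pi_j\ln x_j)\le\frac{m_\ell(x_j-x_\ell)(x_\ell-x_i)}{2x_i^2}.\qedhere
\]
\end{proof}

Next consider trials $X_i\in\{e_0,\dots,e_k\}$, run up to a stopping time $T<n$ of their natural filtration. Let their conditional laws be $p_i$ under $\Pr$ and $q_i$ under an auxiliary measure $Q$. Put
\[
m_i=nz-\sum_{s\le i}X_s,\qquad a_i=n\mu-\sum_{s\le i}p_s,\qquad x_{j,i}=\frac{a_{j,i}}{m_{j,i}},
\]
and let $\phi(x)=x-1-\ln x$.

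\begin{lemma}\label{change}
Suppose that $(m_i,a_i)$ is a state for all $i\le T$. Let $I$ be a set of indices, and suppose that $p_{j,i}=x_{j,i-1}q_{j,i}$ for $j\in I$ and $p_{j,i}=\rho_jq_{j,i}$ for $j\notin I$. Then $U(nz,n\mu)\ge\E_Q[e^{-\Lambda}U(m_T,a_T)]$, where
\[
\Lambda=\sum_{j\notin I}m_{j,T}\,\phi\Big(\frac{x_{j,T}}{\rho_j}\Big)+\sum_{j\in I}\sum_{i\le T}m_{j,i}\,\phi\Big(\frac{x_{j,i}}{x_{j,i-1}}\Big).
\]
\end{lemma}

\begin{proof}
Continuing almost optimally from each of the finitely many outcomes gives $V(nz,n\mu)\ge\E V(m_T,a_T)$. Consider a time interval during which coordinate $j$ passes from $(m,\lambda m)$ to $(m',x'm')$, with $p_{j,i}=\lambda q_{j,i}$ throughout. Its contribution to the logarithm of
\[
\frac{d\Pr}{dQ}\cdot\frac{H(m_T,a_T)}{H_n}
\]
is
\[
(m-m')\ln\lambda+m'\ln x'-m\ln\lambda=-m'\phi(x'/\lambda)+\sum_i(X_{j,i}-q_{j,i}),
\]
where the sum is over the interval. Use intervals of one step for $j\in I$, and the whole interval for $j\notin I$. The last terms cancel on summing over $j$.
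\end{proof}

The next lemma is the main step.

\begin{lemma}\label{remove}
Let $0<\ell<k$, and suppose that $n\sigma^2$ exceeds a sufficiently large constant depending on $k$ and $\delta$. There is a state $(\tilde m,\tilde a)$ of length at most $n$, with coordinates indexed by $j\ne\ell$, such that $\tilde m_j\ge\delta^2n/8$, $|\tilde a_j/\tilde m_j-\rho_j|\le C/\sqrt n$, and
\[
U(nz,n\mu)\ge c\,(1+ng_\ell^2)^{-\beta_\ell/2}\,U(\tilde m,\tilde a).
\]
\end{lemma}

\begin{proof}
We treat the case $\rho_\ell\ge1$. The other case is its mirror image: use $\ell-1$ for $\ell+1$, use $e_k$ for $e_0$ in (\ref{nominal}), and reverse the comparisons of ratios. We first choose a large constant $J$, and then require $n\sigma^2$ to be large in terms of $J$. This makes $n$ large as well. Constants in the first three steps do not depend on $J$. We omit time subscripts.

\medskip
\emph{Step 1: the trials.} Let $\pi$ be the probability vector on $\{0,k\}$ with $\ip\rho\pi=\rho_\ell$. In the current state, put $\vartheta=(\sigma^2m_\ell)^{-1/4}$ and
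\begin{equation}\label{nominal}
\hat q=\begin{cases}
z+\frac\delta2(e_\ell-\pi)&\text{if }m_\ell>\delta^3n/16,\\[2pt]
(1-\vartheta)\big[(1-\beta_\ell)e_\ell+\beta_\ell e_0\big]+\vartheta z&\text{otherwise.}
\end{cases}
\end{equation}
Call these the first and second stages. In both, $\sum_j\hat q_j=\ip\rho{\hat q}=1$. Define
\[
q=\hat q+\frac{\hat q_\ell(x_\ell-\rho_\ell)}\sigma(e_0-e_k),\qquad
p_\ell=x_\ell q_\ell,\qquad p_j=\rho_jq_j\quad(j\ne\ell).
\]
Both $q$ and $p$ have coordinate sum $1$. Let $Y$ be the running sum of the vectors $X_i-q_i$. Let $T\ge0$ be the first time at which one of the following holds:
\[
\text{(a) }\sigma m_\ell(x_{\ell+1}-x_\ell)\le J,\qquad
\text{(b) }\|Y\|_2>4\sqrt n,\qquad
\text{(c) }|x_\ell-\rho_\ell|>\delta\sigma\vartheta .
\]

\medskip
\emph{Step 2: the trials are well defined.} We show by induction on time that, up to and including $T$, we have a state with
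\begin{equation}\label{others}
m_j\ge\delta^2n/8,\qquad|x_j-\rho_j|\le C/\sqrt n\qquad(j\ne\ell).
\end{equation}
Suppose that this holds at a time before $T$. Since (a) and (c) fail, $J<\sigma^2m_\ell(2+\vartheta)=2\vartheta^{-4}+\vartheta^{-3}$. For large $J$ it follows that
\begin{equation}\label{before}
m_\ell\ge\frac J{3\sigma^2}\ge4,\qquad\vartheta\le\frac\delta8,\qquad\frac\delta2\le x_\ell\le\frac2\delta .
\end{equation}
Then $\hat q$ is a probability vector with $\hat q_0,\hat q_k\ge\delta\vartheta$, so $q$ and $p$ are probability vectors. All coordinates of $m$ and $a$ remain positive after the trial. Applying Lemma \ref{constraint} to $\hat q$ and to $z$ gives
\begin{equation}\label{rate}
\delta\le q_\ell\le1-\beta_\ell\ \text{ in both stages},\qquad
1-q_\ell\le\beta_\ell+\vartheta\ \text{ in the second}.
\end{equation}
For $j\ne\ell$, in the first stage,
\[
\frac{q_j}{q_\ell}\le\frac{(1+\delta/8)z_j}{(1+\delta/2)z_\ell}\le\Big(1-\frac\delta4\Big)\frac{z_j}{z_\ell},
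\]
while in the second stage $q_j/q_\ell\le1/\delta$. Through the end of the trial we have $\|Y\|_2\le5\sqrt n$. So the sums of $q_\ell$ over the two stages so far are at most $nz_\ell+5\sqrt n$ and $\delta^3n/16+10\sqrt n$. Consequently $m_j\ge\delta^2n/4-\delta^2n/16-C\sqrt n$. Since $a_j-\rho_jm_j=\rho_jY_j$, (\ref{others}) holds after the trial. This completes the induction and shows that $T<n$.

One trial changes $x_\ell$ and $x_{\ell+1}$ by at most $C/m_\ell$. Before $T$, their difference exceeds $J\delta/m_\ell$. For large $J$ we therefore have, up to and including $T$,
\begin{equation}\label{nocross}
x_\ell\le x_{\ell+1}\le\rho_\ell+g_\ell+C/\sqrt n .
\end{equation}

\medskip
\emph{Step 3: estimates under $Q$.} In this step, $m,x,q$ denote the values of $m_\ell,x_\ell,q_\ell$ before a trial, $\chi$ is the indicator that the outcome is $e_\ell$, and $x'$ is the new ratio. Unmarked sums run over the trials up to $T$. Let $m_*$ be the value of $m_\ell$ at $T$. We have
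\begin{equation}\label{mart}
\frac{x'}x=1+\frac{\chi-q}{m-\chi},\qquad\frac1{x'}-\frac1x=\frac{q-\chi}{x(m-q)} .
\end{equation}
Thus $1/x_\ell$, stopped at $T$, is a $Q$-martingale with values in $[c,C]$. The trials with $\chi=1$ start from $m=nz_\ell,\ nz_\ell-1,\ \dots,\ m_*+1$, once each. Hence, for $u\ge1$,
\begin{equation}\label{clock}
\E_Q\sum\frac q{m^2}\mathbf 1_{\{m\ge u\}}=\E_Q\sum\frac\chi{m^2}\mathbf 1_{\{m\ge u\}}\le\frac2u .
\end{equation}
We discard four events, each of $Q$-probability at most $1/16$.

First, (b) occurs with probability at most $1/16$, by Doob's inequality.

Second, suppose that (c) is caused by a trial starting from $m\in[u,2u)$. Then $1/x_\ell$ has moved by at least $c\sigma(\sigma^2u)^{-1/4}$ during the trials with $m\ge u$. By (\ref{mart}), (\ref{clock}) and Doob's inequality, this has probability at most $C(\sigma^2u)^{-1/2}$. Sum over $u=2^sJ/(3\sigma^2)$ for $s=0,1,\dots$. Thus (c) occurs with probability at most $CJ^{-1/2}\le1/16$.

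Third, (\ref{mart}) and Taylor's formula give
\[
(m-\chi)\phi\Big(\frac{x'}x\Big)\le\frac{(\chi-q)^2}{2m}+C\frac{\chi+q}{m^2}
=\frac{\chi(1-q)}{2m}+\Big[\frac{q(q-\chi)}{2m}+C\frac{\chi+q}{m^2}\Big].
\]
The first term in brackets is a martingale difference. By (\ref{clock}), the sum of the brackets has $L^1$ norm at most $C$. It is therefore bounded by a constant outside an event of probability at most $1/16$. Also, (\ref{before}) and (\ref{rate}) give
\[
\sum\frac{\chi(1-q)}{2m}\le C+\sum\chi\,\frac{\beta_\ell+(\sigma^2m)^{-1/4}}{2m}\le\frac{\beta_\ell}2\ln\frac n{m_*}+C .
\]
By (\ref{others}), the coordinates $j\ne\ell$ contribute at most $C$ to the cost $\Lambda$ of Lemma \ref{change} with $I=\{\ell\}$. So, outside the third event,
\begin{equation}\label{cost}
\Lambda\le\frac{\beta_\ell}2\ln\frac n{m_*}+C .
\end{equation}

Fourth, put $g=g_\ell+n^{-1/2}$. By (\ref{nocross}), the process $1/x_\ell-1/\rho_\ell+Cg$ is a nonnegative martingale starting at $Cg$. We use Burkholder's weak type inequality \cite{Burkholder}: a nonnegative martingale $(D_i)$ satisfies
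\[
\lambda\,Q\Big\{\sum_i(D_i-D_{i-1})^2>\lambda^2\Big\}\le3\,\E_QD_0\qquad(\lambda>0).
\]
With (\ref{rate}) and (\ref{mart}), it shows that, outside an event of probability at most $1/16$,
\[
Cg^2\ge\sum\frac{\chi(1-q)^2}{m^2}\ge\beta_\ell^2\Big(\frac1{m_*+1}-\frac1{nz_\ell+1}\Big).
\]
If $\beta_\ell>0$, this gives $n/m_*\le C\beta_\ell^{-2}(1+ng_\ell^2)$. Since $\beta_\ell\ln(1/\beta_\ell)\le1$, (\ref{cost}) yields
\begin{equation}\label{cost2}
\Lambda\le\frac{\beta_\ell}2\ln(1+ng_\ell^2)+C .
\end{equation}
If $\beta_\ell=0$, then (\ref{cost2}) is the same as (\ref{cost}).

\medskip
\emph{Step 4: removal of the coordinate.} With $Q$-probability at least $3/4$, (\ref{cost2}) holds and neither (b) nor (c) occurs. Then (a) holds at $T$. Moreover $x_0\le x_\ell\le x_{\ell+1}$ at $T$. This is clear if $T=0$. Otherwise $\vartheta\le1/2$ at $T$, and it follows from (\ref{sep}), (\ref{others}), (\ref{nocross}) and the failure of (c). Since $x_\ell-x_0\le2\sigma$, Lemma \ref{split} removes coordinate $\ell$ at the cost of a factor at least $e^{-CJ}$.

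Among the finitely many states obtained in this way, choose one with the least value of $U$. Lemma \ref{change} now gives the assertion.
\end{proof}

We finish by proving $U(nz,n\mu)\ge cF_n$ by induction on $k$, for all $\delta$ simultaneously. Note that $|\mu_j-z_j|\le\sigma$. If $n\sigma^2$ is bounded by a constant, Lemma \ref{finish} applies, and $F_n\le1$. We may therefore assume that $n\sigma^2$ is as large as needed.

Let $k=1$. Put $R=\lceil J/\sigma^2\rceil$, with a constant $J$ so large that $\sqrt R\le\delta R/2$. We may assume $R\le n/2$. Apply Lemma \ref{change} with $I=\emptyset$, $p_i=\mu$ and $q_i=z$. Stop at time $n-R$, or earlier if a coordinate of $m_i$ falls to $1$ or below. By the de Moivre--Laplace local theorem, with $Q$-probability at least $c\sqrt{R/n}$ we reach time $n-R$ with $|m_j-Rz_j|\le\sqrt R$ for $j=0,1$. On this event, $a=R\mu$, $\Lambda\le C$ and $|m_j-a_j|\le C\sqrt R$. Lemma \ref{finish} gives
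\[
U(nz,n\mu)\ge c\sqrt{R/n}\ge cF_n .
\]

Let $k\ge2$. Choose the least $\ell\in\{1,\dots,k-1\}$ with $\rho_\ell\ge1$, or $\ell=k-1$ if there is none. Deleting $\rho_\ell$ from the list of ratios changes none of the other $g_j$ or $\beta_j$. Let $(\tilde m,\tilde a)$ be the state given by Lemma \ref{remove}. Its length $\tilde n$ lies in $[cn,n]$, and all its coordinates are at least $\delta^3\tilde n/16$. By the induction hypothesis,
\[
U(\tilde m,\tilde a)\ge c\prod_{j\ne\ell}(1+\tilde n\tilde g_j^2)^{-\tilde\beta_j/2},
\]
where the new ratios have been sorted and indexed by $j\ne\ell$.

Each sorted ratio has moved by at most $C/\sqrt n$. By (\ref{sep}), $|\tilde\beta_j-\beta_j|\le C/(\sigma\sqrt n)$. Both $\ln(1+\tilde n\tilde g_j^2)$ and $\ln(1+ng_j^2)$ are at most $C\sigma\sqrt n$. If the $j$th ratio has stayed on the same side of $1$, then $|\tilde g_j-g_j|\le C/\sqrt n$, so these logarithms differ by at most $C$. If it has changed sides, then both $\beta_j$ and $\tilde\beta_j$ are at most $C/(\sigma\sqrt n)$. In either case,
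\[
\tilde\beta_j\ln(1+\tilde n\tilde g_j^2)\le\beta_j\ln(1+ng_j^2)+C .
\]
Together with Lemma \ref{remove}, this gives $U(nz,n\mu)\ge cF_n$ and proves Theorem \ref{lower}. \qed

\begin{thebibliography}{99}

\bibitem{AZ} S. N. Armstrong and O. Zeitouni, Local asymptotics for controlled martingales, \emph{Ann. Appl. Probab.} 26 (2016), 1467--1494.

\bibitem{Bentkus} V. Bentkus, On Hoeffding's inequalities, \emph{Ann. Probab.} 32 (2004), 1650--1673.

\bibitem{Burkholder} D. L. Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} 1 (1973), 19--42.

\bibitem{Chen} X. Chen, Concentration inequalities for bounded random vectors, arXiv:1309.0003, 2013.

\bibitem{DW} P. Dupuis and H. Wang, Importance sampling, large deviations, and differential games, \emph{Stoch. Stoch. Rep.} 76 (2004), 481--508.

\bibitem{Freedman} D. Freedman, Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product, \emph{Ann. Probab.} 1 (1973), 910--925.

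\bibitem{GPZ} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, Localization for controlled random walks and martingales, \emph{Electron. Commun. Probab.} 19 (2014), no. 24, 1--8.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Storopoli} J. Storopoli, Sharp tail bounds for adapted sums in terms of their compensators, arXiv:2612.33035, 2026.

\bibitem{Talagrand} M. Talagrand, The missing factor in Hoeffding's inequalities, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995), 689--702.

\end{thebibliography}

\end{document}
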